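# A Short Proof of the Discrete-Time Mean-Field Limit of Neural Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A one hidden layer network trained by gradient descent in the mean-field scaling has an infinite-width limit in which time stays discrete. Golikov (2020) derived this limit from several pages of Wasserstein estimates, and later derivations use Tensor Programs or Lipschitz coupling bounds. We give a proof that needs only the law of large numbers, the test-function description of Wasserstein convergence, and dominated convergence. It yields almost sure convergence, requires one moment of the data instead of four, and covers Gaussian initialization. The theorem was originally stated for every Lipschitz activation, and we show that it is false in that generality. Our version therefore carries one extra condition. This condition is automatic for continuously differentiable activations, and it holds whenever the continuity lemma of the original proof is true. We also verify it for the leaky ReLU under explicit assumptions.

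## 1. Introduction

Mean-field (MF) theory describes a wide network by the distribution of its neurons. Its early results let the effective step size vanish as the width grows, so the limit distribution evolves in continuous time (Mei et al., 2018; Sirignano & Spiliopoulos, 2020).

Golikov (2020) kept the effective step size fixed. The main theorem of that work (Theorem 1 there, made precise by Theorem 2 and Corollary 1 of its SM F) says that after any fixed number of steps, the distribution of neurons and the network output converge in probability to deterministic limits. Most of its proof is spent on a lemma asserting that a gradient step is continuous in the 2-Wasserstein metric.

We consider three questions about this theorem:

1. Can it be proved without estimating how a gradient step separates two nearby neurons?
2. Is it true for every Lipschitz activation, as stated?
3. When does it apply to the leaky ReLU?

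Section 2 compares the known proofs. Section 3 answers the first question positively and contains the entire proof. Section 4 shows that the answer to the second question is negative, so the printed statement cannot be proved verbatim. There we also show that our correction loses no case in which the original lemma is valid, and we give sufficient conditions for the leaky ReLU. The supplementary material (SM) proves the statements of Section 4 and is not used in Section 3.

## 2. Related work

**Discrete-time MF limit.** Golikov (2020) couples two weight distributions and bounds the difference between the updates of coupled neurons, one layer at a time. The bound for the input layer is asserted by analogy with the output layer. The analogy needs the derivative $\phi'$ of the activation to be Lipschitz, which is not among the stated hypotheses. We keep the formalism of that work and its induction on the step number, but use none of its lemmas.

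Yang & Hu (2021, Theorem 6.1) obtain almost sure convergence of the output for pseudo-Lipschitz $\phi'$ from the Master Theorem of Tensor Programs. Chizat et al. (2025, case (I) of the main theorem) obtain the discrete-time limit with dropout. Wang & Yang (2027, Appendix A) give a short argument that couples each neuron to a copy following the limit dynamics, derives a recursion for the error, and applies concentration. The last two works assume a finite dataset and bounded features with Lipschitz gradients.

All of these proofs control the difference between gradients at two distinct weights. Such control can give convergence rates, which our argument does not. It is not needed for the convergence theorem.

**Mean-field limits by continuity.** Regarding a finite system as the limit equation started from an empirical measure is classical; see Tanaka (1984) and Coghi et al. (2020). The closest precedent for our argument is Bardet et al. (2009, Lemma 1 and Proposition 1). For a family of globally coupled interval maps, they prove weak continuity of the evolution at non-atomic measures, together with propagation of chaos. We follow this scheme and do not claim it as new. Our contribution is to carry it out for network training, where it removes the stability estimates and identifies the missing hypothesis.

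## 3. Training a one hidden layer net in the mean-field scaling

A neuron is a point $\theta=(a,\mathbf w)\in\mathbb R^{1+d_0}$. Put

$$
h(\theta,\mathbf x)=a\,\phi(\mathbf w^T\mathbf x),\qquad
\nabla h(\theta,\mathbf x)=\bigl(\phi(\mathbf w^T\mathbf x),\;a\,\phi'(\mathbf w^T\mathbf x)\,\mathbf x\bigr).
$$

We write $\ell'(y,z)=\partial\ell(y,z)/\partial z$ for the derivative of the loss, and $\mathbb E$ for the expectation over the data $(\mathbf x,y)$. Throughout, we assume the following:

- $\phi$ is Lipschitz, and $\phi'$ is a bounded Borel function equal to its derivative wherever the latter exists;
- $\ell'$ is bounded, measurable, and continuous in $z$;
- $\mathbb E\|\mathbf x\|<\infty$;
- all initial weights are drawn independently from a distribution $\mathcal P$ with a finite second moment.

The *original hypotheses* of Golikov (2020) are stronger. They also require that $\ell(y,\cdot)\in C^2$, that $\ell'$ is Lipschitz, that $\mathbb E\|\mathbf x\|^4<\infty$, and that $\mathcal P$ has compact support.

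In the MF scaling, a net of width $d$ has output scale $\sigma^*/d$ and learning rate $\eta^*d$. Let $\gamma=\eta^*\sigma^*>0$, and let $\mathcal M_2$ be the set of probability measures on $\mathbb R^{1+d_0}$ with a finite second moment. A measure $\mu\in\mathcal M_2$ defines a model, an update map and an updated measure:

$$
f[\mu;\mathbf x]=\sigma^*\!\int h(\theta,\mathbf x)\,\mu(d\theta),\qquad
S_\mu(\theta)=\theta-\gamma\,\mathbb E\,\ell'(y,f[\mu;\mathbf x])\,\nabla h(\theta,\mathbf x),\qquad
\mathcal T\mu=(S_\mu)_\#\mu,
$$

where $\#$ denotes the push-forward. With $L=|\phi(0)|+2\sup|\phi'|$ we have

$$
\|\nabla h(\theta,\mathbf x)\|\le L(1+\|\mathbf x\|)(1+\|\theta\|). \tag{1}
$$

Hence, with $K=1+\gamma L\sup|\ell'|\;\mathbb E(1+\|\mathbf x\|)$,

$$
1+\|S_\mu(\theta)\|\le K(1+\|\theta\|)\qquad\text{for all }\mu\text{ and }\theta. \tag{2}
$$

In particular, $\mathcal T$ maps $\mathcal M_2$ into itself.

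Take an i.i.d. sequence $\theta_1,\theta_2,\ldots$ with law $\mu_\infty^{(0)}=\mathcal P^{\otimes(1+d_0)}$. The net of width $d$ starts from $\mu_d^{(0)}=\frac1d\sum_{r=1}^d\delta_{\theta_r}$. For $d\in\mathbb N\cup\{\infty\}$ define

$$
\mu_d^{(k)}=\mathcal T^k\mu_d^{(0)},\qquad
f_d^{(k)}=f[\mu_d^{(k)};\cdot\,],\qquad
S_d^{(k)}=S_{\mu_d^{(k)}}.
$$

For finite $d$, gradient descent moves every neuron by $S_d^{(k)}$. Thus $\mu_d^{(k)}$ and $f_d^{(k)}$ are the empirical weight distribution and the output after $k$ steps. For $d=\infty$, all three objects are deterministic.

**Theorem 1 (Informal version of Theorem 2).** *If the limit dynamics puts no mass on the discontinuities of its own update map, then $\mu_d^{(k)}\to\mu_\infty^{(k)}$ and $f_d^{(k)}\to f_\infty^{(k)}$ almost surely for every $k$.*

Formally, the condition at step $k$ is

$$
S_\infty^{(k)}\ \text{ is continuous at }\mu_\infty^{(k)}\text{-almost every point.} \tag{C$_k$}
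$$

If $\phi'$ is continuous, then every $S_\mu$ is continuous by (1) and dominated convergence, so (C$_k$) holds for all $k$.

### 3.1. Two facts about the Wasserstein metric

Recall that $\mathcal W_2^2(\mu,\nu)$ is the infimum of $\int\|\theta-\theta'\|^2\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. We say that a Borel function $g$ has *quadratic growth* if $g(\theta)/(1+\|\theta\|^2)$ is bounded. We use two textbook facts, neither of which involves any dynamics.

**Fact 1 (Test functions).** *For $\nu_d,\nu\in\mathcal M_2$, we have $\mathcal W_2(\nu_d,\nu)\to0$ if and only if $\int g\,d\nu_d\to\int g\,d\nu$ for every continuous $g$ of quadratic growth. In that case the integrals also converge for every $g$ of quadratic growth that is continuous at $\nu$-almost every point.*

The equivalence is in Villani (2009, Definition 6.8 and Theorem 6.9). The last sentence is the portmanteau theorem (Klenke, 2014, Theorem 13.16), applied to the weakly convergent finite measures $(1+\|\theta\|^2)\,\nu_d(d\theta)$.

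**Fact 2 (Law of large numbers).** *The empirical measures of an i.i.d. sequence with law $\nu\in\mathcal M_2$ converge to $\nu$ in $\mathcal W_2$ almost surely* (Panaretos & Zemel, 2020, Proposition 2.2.6).

### 3.2. Passing to the limit

The idea is to compare the finite and the infinite net *at the same neuron $\theta$*. Their updates then share the factor $\nabla h(\theta,\mathbf x)$ and differ only in the bounded scalar $\ell'$.

**Theorem 2.** *Let $k\ge0$.*

1. *If $\mathcal P$ has compact support, then all $\mu_d^{(k)}$, $d\le\infty$, are almost surely supported in one ball of deterministic radius $R_k$.*
2. *Suppose (C$_j$) holds for all $j<k$, as it does when $\phi'$ is continuous. Then, almost surely, $\mathcal W_2(\mu_d^{(k)},\mu_\infty^{(k)})\to0$ and $f_d^{(k)}(\mathbf x)\to f_\infty^{(k)}(\mathbf x)$ for all $\mathbf x$ as $d\to\infty$.*

*Proof.* The first claim follows by iterating (2).

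For the second, fix an initialization with $\mathcal W_2(\mu_d^{(0)},\mu_\infty^{(0)})\to0$. By Fact 2, almost every initialization has this property. Assume inductively that $\mathcal W_2(\mu_d^{(j)},\mu_\infty^{(j)})\to0$, and drop the superscript $(j)$.

The function $h(\cdot,\mathbf x)$ is continuous and has quadratic growth. So Fact 1 gives $f_d(\mathbf x)\to f_\infty(\mathbf x)$ for every $\mathbf x$. If $j=k$, we are done. Otherwise, by (1),

$$
\|S_d(\theta)-S_\infty(\theta)\|\le\varepsilon_d\,(1+\|\theta\|),\qquad
\varepsilon_d=\gamma L\,\mathbb E\,(1+\|\mathbf x\|)\,\bigl|\ell'(y,f_d(\mathbf x))-\ell'(y,f_\infty(\mathbf x))\bigr|, \tag{3}
$$

and $\varepsilon_d\to0$ by dominated convergence. The triangle inequality and the coupling $(S_d,S_\infty)_\#\mu_d$ give

$$
\mathcal W_2(\mathcal T\mu_d,\mathcal T\mu_\infty)\le
\varepsilon_d\Bigl(\int(1+\|\theta\|)^2\,d\mu_d\Bigr)^{1/2}
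+\mathcal W_2\bigl((S_\infty)_\#\mu_d,\,(S_\infty)_\#\mu_\infty\bigr).
$$

The first term tends to zero, because the integral converges by Fact 1. For the second term, let $g$ be continuous of quadratic growth. Then $g\circ S_\infty$ has quadratic growth by (2), and it is continuous $\mu_\infty$-almost everywhere by (C$_j$). Hence $\int g\circ S_\infty\,d\mu_d\to\int g\circ S_\infty\,d\mu_\infty$. By Fact 1 the second term also tends to zero, which completes the induction. ∎

**Corollary 1 (The theorem of Golikov (2020), corrected).** *Assume the original hypotheses. Assume also that $\phi'$ is continuous or, more generally, that (C$_k$) holds for all $k$. Then for every $k\ge0$:*

1. *the measures $\mu_d^{(k)}$ are almost surely supported in a ball independent of $d$;*
2. *$\mu_d^{(k)}\to\mu_\infty^{(k)}$ with respect to $\mathcal W_2$, in probability and in law;*
3. *$f_d^{(k)}(\mathbf x)\to f_\infty^{(k)}(\mathbf x)$ in probability for every $\mathbf x$.*

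*Proof.* Almost sure convergence implies the other two modes. Since the limits are deterministic, these modes do not depend on how the initializations at different widths are coupled. ∎

The proof of Theorem 2 is unchanged if the learning rate depends on the step. For different rates in the two layers, replace $\gamma$ by a diagonal matrix in $S_\mu$ and by its norm in the bounds.

## 4. Training a net with a non-smooth activation

We now examine (C$_k$) when $\phi'$ is discontinuous. The main example is the leaky ReLU, $\phi(z)=\max(z,\alpha z)$ with $0<\alpha<1$.

### 4.1. A Lipschitz activation is not enough

A gradient step of the limit net can place a positive fraction of the neurons exactly on the kink. In a finite net, sampling noise decides on which side these neurons land. The next step turns this choice into a difference of order one.

**Proposition 1.** *For the leaky ReLU, with any value of $\phi'(0)$, the original hypotheses do not imply that $\mu_d^{(k)}$ converges in probability, or in law to a deterministic measure. Convergence can fail:*

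1. *at $k=2$, for the cross-entropy loss and a symmetric $\mathcal P$, in which case $f_d^{(2)}$ has no limit in probability either;*
2. *at $k=3$, for a smooth convex loss and $\mathcal P$ uniform on an interval.*

The examples are in SM A. Some additional hypothesis is therefore unavoidable. Ours is exactly the continuity on which the original argument relies, as we prove in SM B:

**Proposition 2.** *Let $\mu$ be supported in the interior of a closed ball $\mathcal B$. The restriction of $\mathcal T$ to measures on $\mathcal B$ is $\mathcal W_2$-continuous at $\mu$ if and only if $S_\mu$ is continuous at $\mu$-almost every point.*

Lemma 1 of Golikov (2020) asserts that $\mathcal T$ is continuous on the measures supported in any ball. Whenever this assertion is true, Proposition 2 gives (C$_k$) for all $k$, and Corollary 1 applies.

### 4.2. Small or generic learning rates avoid the kink

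**Proposition 3.** *Suppose $\mathcal P$ has a density. Then (C$_k$) holds for all $k$ in each of the following cases.*

1. *The activation is the leaky ReLU, the training set is finite, and $\gamma\sup|\ell'|\;\mathbb E\|\mathbf x\|<1$.*
2. *The function $\phi'$ is continuous Lebesgue-almost everywhere, and the learning rates $\eta_0^*,\eta_1^*,\ldots$ of successive steps are drawn in advance, independently, from distributions with densities. Here the claim holds for almost every draw.*

The proof is in SM C. Both cases allow Gaussian, truncated Gaussian and uniform initialization. For the cross-entropy loss, the inequality in the first case reads $\eta^*\sigma^*\,\mathbb E\|\mathbf x\|<1$. The two examples of SM A show that neither the density nor the restriction on the learning rate can be dropped from that case.

## 5. Conclusions

The discrete-time MF limit requires no stability estimate. Convergence of the weight distributions gives convergence of the outputs, dominated convergence then gives convergence of the update maps, and pushing forward gives the next step.

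Beyond growth and moment bounds and the continuity of $\phi$ and $\ell'$, the argument asks only that the limit update map be continuous almost everywhere. This is automatic for continuously differentiable activations. For the leaky ReLU it can fail, and the limit can fail with it, but it holds in the settings of Proposition 3.

## A. The limit may fail to exist for the leaky ReLU

*Proof of Proposition 1.* In each example we find a $\mathcal W_2$-continuous statistic of $\mu_d^{(k)}$ whose law converges to a distribution with two distinct atoms. This rules out a deterministic limit. It also rules out a random limit in probability: such a limit would be invariant under finite permutations of $\theta_1,\theta_2,\ldots$, hence constant by the Hewitt–Savage zero-one law.

In both examples, with probability tending to one, $\phi'$ is never evaluated at zero. We work on this event, and $o(1)$ denotes convergence to zero in probability.

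**The first example.** Let $d_0=1$, and take a single training point $x=1$ with loss $\log(1+e^z)$. Let $\sigma^*=1$ and $\eta^*=1/2$, and let $\mathcal P$ be uniform on $\{\pm1,\pm4\}$. A gradient step is

$$
(a,w)\mapsto\bigl(a-c\,\phi(w),\;w-c\,a\,\phi'(w)\bigr),\qquad c=\frac{1}{2(1+e^{-f(1)})}.
$$

Let $c_d$ and $c_d'$ be the values of $c$ in the first two steps. The initial output is an average of centered, non-degenerate i.i.d. variables, so $c_d\to1/4$. By the central limit theorem, $\beta_d=\phi'(1-4c_d)$ takes each of the values $1$ and $\alpha$ with probability tending to $1/2$.

There are 16 initial types $(a,w)$, each with limiting frequency $1/16$. After one step, every type has a deterministic limit position. Hence $c_d'$ tends to a constant $c'>0$.

The limiting input weight $w-a\phi'(w)/4$ vanishes only for the type $(4,1)$. The other 15 types therefore have deterministic limits after the second step as well. The exceptional type moves as follows:

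$$
(4,1)\mapsto(4-c_d,\;1-4c_d)\mapsto\Bigl(\tfrac{15}{4},\;-\tfrac{15}{4}c'\beta_d\Bigr)+o(1).
$$

Consequently, for some constant $A$,

$$
f_d^{(2)}(1)=A-\tfrac1{16}\bigl(\tfrac{15}{4}\bigr)^2\alpha\,c'\,\beta_d+o(1).
$$

The limit law of this statistic has two distinct atoms.

**The second example.** Here gradient steps make an absolutely continuous law singular. Wang & Yang (2027, Appendix C) use a collapse of this kind, with smooth features, to obtain slow convergence over long times.

Let $d_0=2$, and take the training set $\{(\mathbf e_1,1),(\mathbf e_2,0)\}$. Let $\sigma^*=1$ and $\eta^*=2$, and let $\mathcal P$ be uniform on $[0,2]$. Choose $p=\ell'(1,\cdot)$ and $q=\ell'(0,\cdot)$ smooth, non-decreasing and constant for large arguments, with

$$
p=-1\ \text{ and }\ q=0\ \text{ on }(-\infty,3/2],\qquad q(2)=1,\qquad p(14/3)=1,\qquad p'(14/3)>0.
$$

With $p$ evaluated at $f(\mathbf e_1)$ and $q$ at $f(\mathbf e_2)$, a gradient step is

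$$
(a,w_1,w_2)\mapsto\bigl(a-p\,\phi(w_1)-q\,\phi(w_2),\;\;w_1-p\,a\,\phi'(w_1),\;\;w_2-q\,a\,\phi'(w_2)\bigr).
$$

Both initial outputs tend to $1$. So for large $d$, the first step sends a neuron $(a,w_1,w_2)$ exactly to $(u,u,w_2)$, where $u=a+w_1>0$.

Now $f_d^{(1)}(\mathbf e_2)\to2$, while $f_d^{(1)}(\mathbf e_1)$ is the sample mean of $u^2$, whose expectation is $14/3$. Thus $c_d=p(f_d^{(1)}(\mathbf e_1))\to1$. By the central limit theorem, $\beta_d=\phi'(1-c_d)$ takes each of the values $1$ and $\alpha$ with probability tending to $1/2$.

After the second step, the neuron has output weight $-w_2+o(1)$ and first input weight $(1-c_d)u$, with errors uniform over neurons. Hence $f_d^{(2)}(\mathbf e_1)\to0$, and the third step uses $p=-1$. It makes the first input weight equal to $-w_2\beta_d+o(1)$. The mean of this coordinate under $\mu_d^{(3)}$ is therefore $-\beta_d+o(1)$, whose limit law has two distinct atoms. ∎

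## B. Continuity points of the transition operator

*Proof of Proposition 2.* The induction step of Theorem 2, including (3), applies to any sequence converging to $\mu$ in $\mathcal W_2$. This proves sufficiency.

Conversely, suppose some coordinate $u$ of $S_\mu$ is discontinuous on a set of positive $\mu$-measure. Define

$$
u^+(\theta)=\lim_{\delta\downarrow0}\ \sup_{\|\theta'-\theta\|<\delta}u(\theta'),\qquad
u^-(\theta)=\lim_{\delta\downarrow0}\ \inf_{\|\theta'-\theta\|<\delta}u(\theta').
$$

These functions are semicontinuous, and locally bounded by (2). They differ exactly at the discontinuities of $u$, so $\Delta=\int(u^+-u^-)\,d\mu>0$.

Partition the support of $\mu$ into finitely many Borel cells of diameter at most $1/n$. In the open $1/n$-neighborhood of each cell, choose a point where $u$ is within $1/n$ of its supremum over that neighborhood. Moving the mass of each cell to its chosen point gives a measure $\nu_n^+$. Define $\nu_n^-$ in the same way with infima. For large $n$ both measures are supported in $\mathcal B$, and

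$$
\mathcal W_2(\nu_n^\pm,\mu)\le\frac2n,\qquad \int u\,d\nu_n^+-\int u\,d\nu_n^-\ge\Delta-\frac2n.
$$

By (3), the corresponding coordinate of the mean of $\mathcal T\nu_n^\pm$ equals $\int u\,d\nu_n^\pm+o(1)$. Hence $\mathcal T\nu_n^+$ and $\mathcal T\nu_n^-$ cannot both converge to $\mathcal T\mu$. ∎

## C. Verifying the continuity condition

*Proof of Proposition 3.* Let $N$ be the set of discontinuities of $\phi'$. In both cases it is Lebesgue-null. Let $(a,\mathbf w)\sim\mu_\infty^{(k)}$ be independent of $\mathbf x$. It suffices to show that

$$
\mathbb P\bigl(\mathbf x\ne0,\ \mathbf w^T\mathbf x\in N\bigr)=0. \tag{4}
$$

Indeed, by (4) and Fubini's theorem, $\mu_\infty^{(k)}$-almost every $\theta$ is a continuity point of $\nabla h(\cdot,\mathbf x)$ for almost every $\mathbf x$. Then (1) and dominated convergence give (C$_k$). Note also that (4) holds whenever $\mu_\infty^{(k)}$ has a density, in particular for $k=0$.

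**The first case.** The hyperplanes $\mathbf w^T\mathbf x=0$, over the non-zero training inputs, cut the weight space into finitely many open cones. Since $\phi(z)=\phi'(z)z$, on each cone we have

$$
S_\infty^{(k)}(a,\mathbf w)=(a-\mathbf v^T\mathbf w,\;\mathbf w-a\mathbf v),\qquad
\mathbf v=\gamma\,\mathbb E\,\ell'(y,f_\infty^{(k)}(\mathbf x))\,\phi'(\mathbf w^T\mathbf x)\,\mathbf x.
$$

The vector $\mathbf v$ is constant on the cone, and $\|\mathbf v\|<1$ by assumption. This linear map has determinant $1-\|\mathbf v\|^2\neq0$. So preimages of null sets under $S_\infty^{(k)}$ are null. By induction, every $\mu_\infty^{(k)}$ has a density, and (4) follows.

**The second case.** The use of generic step sizes to avoid non-differentiability points is known from finite-dimensional optimization; see Bianchi et al. (2022).

Draw an initial neuron, an input $\mathbf x$ and the learning rates independently. Move the neuron by $S_\infty^{(0)},S_\infty^{(1)},\ldots$, and let $Z_k$ be its pre-activation on $\mathbf x$ after $k$ steps. Then

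$$
Z_{k+1}=Z_k-\eta_k^*Y_k,
$$

where $Z_k$ and $Y_k$ are measurable functions of the initial neuron, of $\mathbf x$, and of $\eta_0^*,\ldots,\eta_{k-1}^*$. Conditionally on these variables, $Z_{k+1}$ has a density if $Y_k\ne0$, and equals $Z_k$ otherwise. Hence $\mathbb P(\mathbf x\ne0,\,Z_k\in N)$ does not increase with $k$. It vanishes at $k=0$, so it vanishes for all $k$. By Fubini's theorem, (4) holds for all $k$ for almost every draw of the learning rates. ∎
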